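# Rounds versus Messages for MST in the Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many messages a randomized congested clique algorithm needs to find an exact *Minimum Spanning Tree* (MST) in $r$ rounds, when nodes know the IDs of their neighbours and local computation is unrestricted. The answer is $n^{1+\Theta(1/r^2)}$ for every $r$ between a large constant and $c(\log n)^{1/3}$, where $c>0$ is a constant.

The main part is the lower bound. It rules out $O(1)$-round algorithms with $n^{1+o(1)}$ messages, and it shows that $\tilde O(n)$ messages require $\Omega(\log^{1/3}n)$ rounds. In contrast, a spanning forest can be found in $O(1)$ rounds with $\tilde O(n)$ messages.

For every $r$, our algorithm takes $O(r)$ rounds and $\tilde O(n^{1+1/r^2})$ messages, with high probability. This improves on the $O(r\log^* n)$ rounds and $\tilde O(n^{1+1/r})$ messages of Pemmaraju and Sardeshmukh. With $\tilde O(n)$ messages it takes $O(\sqrt{\log n/\log\log n})$ rounds.

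## 1 Introduction

In the congested clique, $n$ nodes hold the vertices of a weighted graph, and in each round every node may send an $O(\log n)$-bit message to every other node. Jurdziński and Nowicki [JN18] showed that MST can be solved in $O(1)$ rounds of this model. They closed by suggesting that their algorithm could be made to use few messages. We determine how far a constant-round algorithm can go in this direction: $n^{1+\gamma}$ messages suffice for every constant $\gamma>0$, and the necessary number of rounds is $\Theta(1/\sqrt\gamma)$ as $\gamma\to0$.

### 1.1 Related work

The round complexity of MST fell from $O(\log\log n)$ [LPPP05] to $O(\log\log\log n)$ [HPP+15], $O(\log^*n)$ [GP16] and $O(1)$ [JN18]. Nowicki [Now21] made the last bound deterministic. Apart from routing, his algorithm communicates $O(m)$ words on a graph with $m$ edges.

Hegeman et al. [HPP+15] gave an algorithm with $\tilde O(n)$ messages and polylogarithmically many rounds. They also proved an $\Omega(m)$ message bound for nodes that do not know their neighbours' IDs. Pemmaraju and Sardeshmukh [PS16] obtained $O(r\log^*n)$ rounds with $\tilde O(n^{1+1/r})$ messages, and hence $O(\log n\log^*n/\log\log n)$ rounds with $\tilde O(n)$ messages. For trade-offs in general networks, see [IKM26].

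We know of no earlier superlinear message bound for multi-round MST algorithms in the clique when IDs are known. Robinson [Rob23] ruled out one-round algorithms. Superconstant round bounds without a message restriction face a circuit complexity barrier [DKO14]. In dynamic streams, $p$ passes correspond to space $n^{1+\Theta(1/p)}$ [AGM12, AKZ23], so the exponent there differs from ours.

Our algorithm builds on edge sampling [KKT95], graph sketches [AGM12], their combination in [PS16], peeling of sparse graphs [BMN+11, MT16], and random vertex partitions [CŁM+18]. Its first step is a weighted relative of the sparsification in [JN18] and of $k$-out sampling [HKT+19]. The lower bound borrows shared hubs from [NY19], nested weight ranges from [AKZ23], and the idea of tracking correlation between sub-instances from [AKZ22].

### 1.2 Our results

**Theorem 1.** *There is a constant $c>0$ such that the following holds for large $n$ and $1\le r\le c(\log n)^{1/3}$. Every $r$-round algorithm that computes an MST with probability at least $2/3$ sends at least $n^{1+c/r^2}$ messages in the worst case. This holds even with shared randomness, and even if a link may carry any number of messages per round.*

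**Theorem 2.** *For every $r\ge1$, a randomized congested clique algorithm computes an MST in $O(r)$ rounds with $\tilde O(n^{1+1/r^2})$ messages, with high probability.*

**Corollary 1.** *For $r$ between a large constant and $c(\log n)^{1/3}$, the randomized message complexity of MST in $r$ rounds is $n^{1+\Theta(1/r^2)}$. With $\tilde O(n)$ messages, $\Omega(\log^{1/3}n)$ rounds are necessary and $O(\sqrt{\log n/\log\log n})$ rounds suffice.*

### 1.3 Preliminaries

Nodes have IDs $1,\dots,n$ and address each other by ID. Each node knows its neighbours in the input graph and the $O(\log n)$-bit weights of its edges. It must output its incident MST edges. Local computation is unrestricted. A *word* has $O(\log n)$ bits, and *whp* means with probability $1-n^{-a}$ for any desired constant $a$.

We use two standard linear sketches of vectors in $\{-1,0,1\}^{\mathrm{poly}(n)}$. The first has $O(\log n)$ words and estimates the support size within a factor 2, whp [AMS96]. The second has $O(s)$ words (Vandermonde sums and a random fingerprint). Whp it recovers the vector if it is $s$-sparse and otherwise reports that it is not.

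We write $\mathbb H$ for entropy and TV for total variation distance. For $x,y\ge0$, let $\delta(x,y)=1-\min(x,y)/\max(x,y)$, with $\delta(0,0)=0$. The following properties are elementary.

**Fact 1.**

- (a) $\delta(xx',yy')\le\delta(x,y)+\delta(x',y')$. If $xx'+yy'>0$, then also $\delta(x',y')\le\delta(xx',yy')+\delta(x,y)$.
- (b) $\delta(x,y)$ is a 4-Lipschitz function of $x/(x+y)$.
- (c) For probability laws $\mathsf P,\mathsf Q$, we have $\mathrm{TV}(\mathsf P,\mathsf Q)\le\mathbb E_{\omega\sim\mathsf P}\,\delta(\mathsf P(\omega),\mathsf Q(\omega))\le2\,\mathrm{TV}(\mathsf P,\mathsf Q)$.

**Fact 2.** *Take $m$ independent events of probability $p$. Conditioning on a uniformly chosen one, and forgetting which one, changes the underlying law by at most $1/\sqrt{mp}$ in TV.*

Indeed, the new density is the number of events that occur divided by $mp$, and its variance is at most $1/(mp)$.

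## 2 High-level description of our solution

**The algorithm.** We maintain a forest $F$ and discard the edges that $F$ shows to be outside the MST. Each remaining edge is charged to the smaller of the two components it would join in Kruskal's algorithm on $F$. Suppose that no component is charged more than $D$ edges. Sketches of about $B$ words per node divide $D$ by $B$ in $O(1)$ rounds.

For large $D$ there is a faster way. We hash the nodes into $D^{2/3}$ classes. An edge inside a class can be recovered from the sketches of that class alone, so the classes of a component recover different edges in parallel. This reduces $D$ to $D^{3/4}$ in $O(\log n/\log D)$ rounds. The two methods balance at $\log D=\sqrt{\log n\log B}$.

**The lower bound.** The graph consists of large *blocks*, arranged in levels. One secret node of a block may have a *star* of edges leaving the block. This node cannot tell these edges from its internal ones. A sketch summed over the block would expose the star, but stars from the level below also enter the block and act as noise.

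A star has $K$ *rays*, where $K$ is much larger than the average communication per node. Until the star is detected, its center sends too few bits to describe the one ray that serves as noise. So if level $i$ is undetected after $t$ rounds, then level $i+1$ is undetected after $t+1$ rounds.

A ray must be large enough to conceal a whole star of the next level. Rays therefore have up to $K^{\Theta(r)}$ edges, and a block needs polynomially more children than that. With $\Theta(r)$ levels we get $n=K^{\Theta(r^2)}$.

## 3 MST with few messages

Fix $B$ with $\log n\le B\le n^{c_1}$, for a small constant $c_1$. We give an algorithm with $O(\sqrt{\log n/\log B})$ rounds and $nB^{O(1)}$ messages. Theorem 2 follows by taking $B=\max(\log n,n^{c_1/r^2})$. Ties between weights are broken by IDs.

We may assume shared randomness. There are $2^{O(n^2\log n)}$ inputs, so by Newman's argument [New91] a list of $\mathrm{poly}(n)$ random strings suffices. All nodes find the first such list by exhaustive search, and node 1 sends them a random index.

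Let $F$ be a forest in the input graph. Run Kruskal's algorithm on $F$ with union by size, so that in each merge the smaller component loses its representative (ties are broken by ID). For an edge $e$ of the graph, consider the components formed by the edges of $F$ lighter than $e$.

- The edge $e$ is a *candidate* if its endpoints lie in different components. Every MST edge is a candidate.
- An endpoint $u$ with representative $x$ forms the *site* $(u,x)$, and $e$ is an edge of this site.
- The *tail* of a candidate is its site in the component that would lose the merge. The other endpoint is its *head*.

A node has at most $1+\log n$ sites, and each corresponds to an interval of weights. Let $V_x$ be the set of nodes that have a site with $x$. Then $\sum_x|V_x|=O(n\log n)$. The *load* of $x$ is the number of candidates whose tail has representative $x$. The load of $F$ is the maximum load.

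We call $F$ *regular* if the following two conditions hold.

- (R1) Whenever $e$ is the $j$th lightest edge of $u$, the component of $u$ below the weight of $e$ has at least $j/2$ nodes.
- (R2) Every candidate outside $F$ joins two components with more than $B^4$ nodes each.

Each of the following steps succeeds whp and uses $nB^{O(1)}$ messages.

**Lemma 1.** *A regular forest of load at most $n$ can be found in $O(1)$ rounds.*

**Lemma 2.** *From a regular forest of load at most $D$, where $B^{50}\le D\le n$, one of load at most $D^{3/4}$ can be found in $O(\log n/\log D)$ rounds.*

**Lemma 3.** *From a regular forest of load at most $D$, in $O(1)$ rounds one can find either the MST or a regular forest of load at most $D/B$. If $D\le B$, the MST is found.*

Put $D_0=\max(B^{50},2^{\sqrt{\log n\log B}})$. The algorithm applies Lemma 1, then Lemma 2 while $D>D_0$, and then Lemma 3 until it finishes. The round counts for Lemma 2 form a geometric series with sum $O(\log n/\log D_0)$. Lemma 3 is used $O(\log D_0/\log B)$ times. Both quantities are $O(\sqrt{\log n/\log B})$, which proves Theorem 2.

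### 3.1 Helpers and sampling

The first $W=B^{O(1)}\le n^{1/3}$ nodes are *helpers*. The following tasks take $O(1)$ rounds and $O(nW)$ messages.

*Exchange among helpers, with $O(n)$ words per source and per destination.* Each entry of the $W\times W$ traffic matrix goes to a separate node, which forwards it to all helpers. They compute the same proper edge colouring of the bipartite traffic multigraph with $O(n)$ colours. A word of colour $i$ travels through node $i\bmod n$.

*Upload or download of $O(nW)$ words, with $O(n)$ words per node.* For an upload, node 1 collects the counts and returns prefix sums. Word $i$ travels through node $i\bmod n$ to helper $\lceil i/n\rceil\bmod W$. For a download, the helpers sort the words by destination and reverse this route.

Thus the helpers simulate the MPC model with $O(n)$ words per machine. There, sorting and summing by key take $O(1)$ rounds [GSZ11]. So does the minimum spanning forest of an $m$-edge graph, with $O(m)$ total memory [Now21, Corollary 2.4]. Every helper keeps $F$, and every node is told its sites and its edges in $F$.

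Each update replaces $F$ by the minimum spanning forest $F'$ of a set $S\supseteq F$. Components below any weight only grow, and a candidate of $F'$ that lies in $S$ lies in $F'$. Hence regularity is preserved.

**Fact 3.** *Reveal $S$ in order of increasing weight. If each candidate of $F$ belongs to $S$ with conditional probability at least $p$, then $F'$ has load $O(p^{-1}\log n)$ whp.*

*Proof.* Every candidate of $F'$ is a candidate of $F$. Whether $e$ is a candidate of $F'$ charged to $x$ is known before $e$ is revealed. If such an edge is in $S$, then $x$ stops being a representative. ∎

### 3.2 The first forest: Proof of Lemma 1

Let $\lambda=B^4$. Each node uploads its $j$th lightest edge with probability $\min(1,\lambda/j)$, and $F$ is the minimum spanning forest of these $O(n\lambda\log n)$ edges. Fact 3, applied to the empty forest, bounds the load by $n$. The $\lambda$ lightest edges of every node are uploaded, which gives (R2).

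For (R1), reveal the edges in order of weight. An edge is *missed* if it joins different current components and is not uploaded. We claim that a node in a component of size $s$ never has more than $s$ missed edges. It then has at most $2s-1$ revealed edges, which gives (R1).

Stop the process when the claim first fails. Until then, an edge whose smaller component has size $\mu$ is uploaded with probability at least $\min(1,\lambda/(2\mu))$. Fix $u$ and $s$. A *trial* is an edge of $u$ between different components, with $2\mu>\lambda$, revealed while the component of $u$ has size at most $s$.

An uploaded trial enlarges this component by at least $\mu$, so the values $\mu/s$ of the uploaded trials sum to at most 2. For each trial, given the past,
$$\mathbb E\exp\bigl(-\tfrac{\mu}{s}\mathbf 1[\text{uploaded}]\bigr)\le1-\frac{\lambda}{2\mu}\cdot\frac{\mu}{2s}\le e^{-\lambda/(4s)} .$$
So $s$ trials occur with probability at most $e^{2-\lambda/4}$. A union bound over $u$ and $s$ proves the claim. ∎

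*Remark.* Take $B=\log n$. By (R2), at most $n/\log^4n$ trees of $F$ have outgoing edges. Their summed connectivity sketches [AGM12] fit in one helper. So a spanning forest takes $O(1)$ rounds and $\tilde O(n)$ messages, whp.

### 3.3 Large loads: Proof of Lemma 2

Let $k=\lceil D^{2/3}\rceil$, and give each node a uniformly random class in $[k]$. An edge is *monochromatic* if its endpoints have the same class.

**Counting monochromatic candidates.** Let $x$ have load $m$. Its candidates split into at most $\sqrt{2m}$ forests, and the edges of a forest are monochromatic independently. So whp at most $2m/k+O(\sqrt m\log n)=O(\sqrt m\log n)$ of them are monochromatic. This is at most $\Delta=O(\sqrt D\log n)$. By (R1), each site of $x$ has at most $2|V_x|$ edges, so $m\le2|V_x|^2$. Hence there are $\tilde O(n)$ monochromatic candidates in total.

**Recovering them.** A *cell* consists of the sites with a given representative $x$ and a given class. Whp it has $O(|V_x|/k+\log n)$ sites. Each site forms the signed incidence vector of its monochromatic edges that have not yet been recovered. In the sum over a cell, exactly the non-candidates cancel. We repeat the following steps with fresh sketches.

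1. For each cell, compute an estimate $\hat s$ between the support size of its sum and twice that size.
2. Select the representatives whose cells have estimates summing to at most $k$.
3. Recover the sum of each cell of a selected representative from $\hat s$-sparse sketches, and inform the endpoints of the recovered edges.

A selected $x$ costs $O(|V_x|+\log n\sum\hat s)$ words, so an iteration costs $\tilde O(n)$ words. If $z$ representatives touch unrecovered edges, there are at most $z\Delta$ such edges. Then at most $4z\Delta/k\le zD^{-1/7}$ of these representatives are not selected. So $O(\log n/\log D)$ iterations suffice.

**Choosing $S$.** Run two independent batches of $\ell=\Theta(\log^2n)$ such experiments in parallel. *Mark* every site that is the tail of a candidate recovered in the first batch. Each representative has at most $\ell\Delta\le k$ marked sites. A site that is the tail of more than $k/(100(1+\log n))$ candidates is marked whp. Hence each node is the tail of at most $k/100$ candidates through unmarked sites.

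In each experiment of the second batch, declare every node *free* or *fixed* by a fair coin. The set $S$ consists of $F$ and the following candidates.

- A candidate with a marked tail is taken independently with probability $1/k$. For this, marked sites upload each of their edges with that probability. The expected number of uploaded edges is at most $\sum_x2|V_x|$.
- A candidate with an unmarked tail is taken if, in some experiment of the second batch, it is monochromatic with a free tail and a fixed head.

Condition on the first batch, the coins, and the classes of fixed nodes. Consider a candidate $e$ of the second kind with tail node $u$. Whp there are at least $\ell/8$ experiments in which $u$ is free, the head of $e$ is fixed, and no other fixed head of such a candidate of $u$ has the same class. Whp there are at most $\ell/50$ experiments in which $u$ is free and matches any of these fixed heads.

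So, when $e$ is revealed, in one of the former experiments we have learned only that $u$ avoids certain other classes. Thus $e\in S$ with conditional probability at least $1/k$. Apply Fact 3, stopping if either count fails. The new load is $O(k\log n)\le D^{3/4}$. ∎

### 3.4 Small loads: Proof of Lemma 3

Sample each edge with probability $p=\min(1,aB\log n/D)$, for a large constant $a$, using shared coins. Whp each representative is charged at most $s=O(B\log n)$ sampled candidates. Every site uploads a $2s$-sparse sketch of its sampled edges outside $F$, and these sketches are summed by representative. By (R2), only $O(n\log n/B^4)$ sums are nonzero, so one helper can collect them.

Any $z$ representatives span at most $zs$ sampled candidates. So while some vector is nonzero, some nonzero vector is $2s$-sparse. The helper recovers it, subtracts its edges, and repeats. Let $S$ consist of $F$ and the recovered edges. If $p=1$, then $S$ contains the MST. Otherwise Fact 3 gives load at most $D/B$. ∎

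## 4 The lower bound

Suppose that an algorithm contradicts Theorem 1. We make two changes to it. First, we add a final round in which a node sends a message to itself if it has output an edge of positive weight. Second, before each round we insert a round in which every node *announces* to itself how many messages it is about to send. There are now $R-1$ rounds, where $R=2r+3$.

Fix the coins so that the algorithm succeeds with probability at least $2/3$ on the distribution below. Extend it arbitrarily to all local inputs and incoming messages, keeping the announcements truthful.

The *history* of a node lists the messages it sends and receives. Use a prefix-free encoding for each round, with a fixed length per message. All histories together have length at most $nh$, where $h=\Theta((n^{c/r^2}+r)\log n)$.

Let $K$ be the least even integer above $(8(R+1)h)^2$ and $c_0^R$, for a large absolute constant $c_0$. Put
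$$M=K^{2R+2},\quad q=M^8,\quad Z=M^9,\quad d=M^{10},\quad \Lambda=M^{21},\quad N=M^{40},\quad \varepsilon=K^{-1/4}.$$
A quantity is *negligible* if it is $O(1/M)$. Two laws are *close* if their TV distance is negligible. All hidden constants are absolute.

### 4.1 The hard distribution

**Servers and patterns.** Strings in $[K]^{R+1}$, ordered lexicographically, serve as positive weights. A *server* is a set of nodes called *ports*, and it has a *type* $\theta$, a nonempty string over $[K]$ of length at most $R+1$. A *random pattern* is a subset of its ports. Both are defined recursively.

If $|\theta|=R+1$, the server is a single port of weight $\theta$, and its pattern is that port. Otherwise the server has $K$ rows, each consisting of subservers of types $\theta1,\dots,\theta K$. A *fan* in a row takes from each subserver, independently with probability $1/2$, a random pattern. To form a random pattern of the server, draw a fan in each row, give each fan a fair on/off *switch*, and take the union of the fans that are on. A server has at most $K^{2R}$ ports.

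**Blocks.** A *block* of level $i\in[R+1]$ has a *base* $\sigma\in[K]^{i-1}$ and a size $s$. It contains:

- one *leader*, joined to all other nodes of the block by edges of weight 0;
- $s$ *anchors* and $Ms$ *visitors*, together called *clients*;
- $s$ servers of each type $\sigma j$, $j\in[K]$.

Let $f_i=(KN)^{R+1-i}f$. For each base $\sigma$ and each *digit* $\tau\in[K]$, there are $f_i$ *free* blocks of size $N^i$ with *address* $\sigma\tau$. For each base there is also one *hub*, a block of size $Kf_iN^i$.

The free blocks of each level have $n_0=(KN)^{R+1}fM$ visitors in total, and all blocks together have at most $4(R+1)n_0$ nodes. Take the largest $f$ for which this bound is at most $n$. Since $R^2\log K=O(r^3+c\log n+r^2\log\log n)$, we have $f\ge N$ when $c$ is small. The leaders and the unused nodes are joined by a path of edges heavier than all others.

**Items.** An *item* is a client together with a random pattern on a server. When it is present, the client is joined to each port of the pattern by an edge with that port's weight. There are three kinds of items, and all choices below are independent.

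1. Every anchor has an item on every server of its block. It is present according to a fair switch.
2. Every visitor has $d$ *visits* of each type $\sigma j$. A visit is an item on a uniformly random server of that type in the same block. It is present according to a fair switch.
3. Every free block of level $i\le R$, with address $\theta$, has a *star*. Its *center* is a uniformly random visitor of the block. Its *parent* is a uniformly random free block with base $\theta$; let $\tau$ be the parent's digit. For $j\in[K]$, *ray* $j$ is an item of the center on a uniformly random server $g_j$ of type $\theta j$. This server lies in the parent if $j\le\tau$, and in the hub with base $\theta$ if $j>\tau$. There are fair switches $\beta,b_1,\dots,b_K$, and ray $j$ is present iff $\beta=b_j=1$.

**IDs.** The clients form one *ID class*, and the ports of each weight form another. Each class has a fixed set of IDs, assigned by a uniformly random permutation. All other IDs are fixed.

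**Fact 4.** *Let $C$ be a free block of level $R$. If $\beta=0$, its center has no MST edge of positive weight. If one of its rays is present, its center has such an edge.*

*Proof.* If $\beta=0$, every positive edge of the center closes a cycle with edges of weight 0. For the second claim, let $\theta$ be the address of $C$, and consider the cut around $C$ and its descendants. Besides the rays of $C$ and the heavy path, only rays from descendants to hubs cross it. Their weights begin with $\theta'j$, where $\theta'\tau$ is a prefix of $\theta$ and $j>\tau$. So all lightest edges of the cut belong to rays of $C$. ∎

The *skeleton* consists of all random choices except the switches of anchor items, the switches of stars, and the top-level fan switches of visits. By Chernoff bounds, the following hold except with negligible probability:

- each free block of level at least 2 has between $N/2$ and $2N$ children;
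- each server carries at most $2dM$ visits and rays;
- each visitor has at least $d/4$ present visits of each type.

Each argument below involves at most $M^{17}$ servers drawn independently from sets of size at least $N$. These are distinct except with negligible probability. We absorb all these exceptions into the error terms. By Fact 2, choosing a uniform free block of level $i\le R$ is close to choosing a uniform child of a uniform free block of level $i+1$.

A *player* is a server or a node outside all servers. The history of a server consists of the histories of its ports. Since $n_0\ge n/(8(R+1))$, averaging gives the following.

**Fact 5.** *A uniform visitor of the free blocks of a level has expected history length at most $\sqrt K$. A uniform visitor, anchor, or server of a given type, taken from a given hub or from the free blocks with a given address, has expected history length at most $M^2$.*

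### 4.2 The induction

**Views and tests.** A player is *loud* after round $t$ if its history so far is longer than $\Lambda$. For the analysis, a loud player publishes its input in the next round. Let $\Pi_t$ consist of all messages and publications of rounds $1,\dots,t$.

The *$t$-test* of a player accepts an input if the player, started on that input and fed the messages it received in $\Pi_t$, produces its part of $\Pi_t$. An assignment of inputs produces $\Pi_t$ iff all $t$-tests accept.

A server *owns* the switches of its anchor items. A visitor owns the switches of its visits, of their fans, and of its star if it is a center. The *$t$-view* of a player consists of its IDs, its input, the switches it owns, and its history through round $t$. If the player is loud, the history is replaced by the word "loud". **The $t$-view determines the $(t+1)$-test.** This is where the induction gains a round.

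**Keys and grafts.** A *key set* of a block is a uniform set of its anchors, of size uniform in $\{0,\dots,M^4-1\}$. The *keys* of a server in the block are the switches of its items with these anchors.

For a center, choose a *key visit* uniformly among its present visits whose type is the address of its block. Then choose a uniform set of fans of this visit, of size uniform in $\{0,\dots,K/2-1\}$. The switches of these fans are the center's keys.

Given a player with keys, a test, and a set $\xi$ of edges, let $p^1$ and $p^0$ be the probabilities that the test accepts when the keys are redrawn and $\xi$ is included or left out, respectively.

To *graft* $\xi$ with bit $b$ onto a $t$-view that lacks $\xi$, keep the history, add $\xi$ if $b=1$, and redraw the keys conditioned on acceptance by the $t$-test. The graft *fails* if the player is loud or if $p^b<p^0/2$. Any value of $\delta$ computed from a failed graft is taken to be 1.

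**Detecting a star.** Let $C$ be a uniform free block of level $i\le R$. Its *principal players* are its center and $g_1,\dots,g_K$. An *observer rule* chooses at most $Z$ other players as a function of $C$, the skeleton, and independent coins. The *outcome* consists of these data and the $t$-views of the observers and the principal players. We compare two experiments.

- In the *planted* experiment, condition on $\beta=1$ for $C$.
- In the *simulated* experiment, condition on $\beta=0$. Graft the union of the rays with $b_j=1$ at the center, with bit 1. Graft ray $j$ at $g_j$, with bit $b_j$. Use fresh keys, with one key set per block. Finally set $\beta=1$.

Let $\eta(i,t)$ be the largest TV distance between the two outcomes, over all observer rules.

**Noise.** The *context* of a block at time $t$ contains the block, a key set for it, the IDs of all ports and anchors, and the patterns of all anchor items. For a free block of level at least 2, with digit $\tau$, it also contains:

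- a key set of the hub with the same base;
- a set $H$ of $q$ random children, with the servers and patterns of their rays;
- the $t$-views of the *context players*: the block's key anchors, the centers of $H$, and the servers of their rays $j\ge\tau$.

There are fewer than $Z$ context players.

A *$t$-sample* consists of a context, a server $g$ of the block with its $t$-view, an item $e$ on $g$, and a bit telling whether $e$ is present. The item is specified only by a client ID and a pattern. In a free block, the type of $g$ must be the block's address.

For a sample in a free block, redraw the keys of $g$, the keys of the context servers, and the switches $b_j$, $j\ge\tau$, of $H$. Let $\Phi^1$ and $\Phi^0$ be the probabilities that the $(t+1)$-tests of $g$ and of all context players accept, when $g$ is or is not given $e$. The client of $e$ is not tested. The *loss* of the sample is $\delta(\Phi^0,\Phi^1)$, and it is a function of the sample.

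Let $\kappa(i,t)$ be the expected loss of the $t$-sample of a uniform visit of the required type in a uniform free block of level $i$, conditioned on the visit being present.

**Proposition 1.** *We have $\eta(i,0)=O(\varepsilon)$ for $i\le R$. For $2\le i\le R$ and $t\le R-2$,*
$$\eta(i,t+1)=O(\kappa(i,t)+\eta(i,t)+\varepsilon).$$

**Proposition 2.** *For $1\le i<R$ and $t\le R-2$, we have $\kappa(i+1,t)=O(\eta(i,t)+\varepsilon)$.*

We first derive the theorem and then prove the propositions.

*Proof of Theorem 1.* By induction, $\eta(i,t)\le2^{O(t+1)}\varepsilon$ whenever $t<i\le R$. So $\eta(R,R-1)<1/4$ if $c_0$ is large.

Consider the event that the center's view shows silence in the final round. By Fact 2, conditioning on $\beta$ changes the algorithm's success probability negligibly. By Fact 4, the event has probability at most $1/3+2^{-K}+O(1/M)$ in the planted experiment. Grafts keep the history, and by Lemma 7 below they fail with probability $O(\varepsilon)$. So the event has probability at least $2/3-O(\varepsilon)$ in the simulated experiment. This is a contradiction. ∎

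### 4.3 Tools

**Lemma 4 (a random coordinate).** *Let $z\in\{0,1\}^k$ and $Y$ be random, with $\mathbb H(z\mid Y)\ge k-L$. Suppose that $Y$ determines a set $A$ containing $z$. Let $w_\ell^b$ be the fraction of completions of $(z_1,\dots,z_{\ell-1},b)$ that lie in $A$. For an independent uniform $\ell\in[k]$, we have $\mathbb E\,\delta(w_\ell^0,w_\ell^1)=O(\sqrt{L/k})$.*

*Proof.* Given $Y$, the law of $z$ has expected relative entropy at most $L$ with respect to the uniform law on the cube. The same then holds with respect to the uniform law on $A$. Apply the chain rule and Pinsker's inequality to both. On average, the law of $z_\ell$ given $(Y,z_{<\ell})$ is within $O(\sqrt{L/k})$ both of a fair bit and of a bit with odds $w_\ell^0:w_\ell^1$. Now use Fact 1(b). ∎

**Lemma 5 (isolation).** *Suppose that at most $\Lambda$ switches are hidden, and that they are independent and fair given the collection $\rho$ of all other random choices. Suppose that $\rho$ determines a partition of them into $z_1,\dots,z_m$ and disjoint sets of players $X_0,X_1,\dots,X_m$, such that $z_a$ affects only inputs in $X_a\cup X_0$. Let $L$ be the expected total history length of $X_0$.*

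*For uniform $a\in[m]$, the law of $(a,\rho,z_a,\Pi_t)$ is within $O(\sqrt{L/m})$ of an "isolated" law*
$$\Pr(a,\rho,z_a)\cdot A(a,\rho,\Pi_t)\cdot\mathbf 1[\text{the $t$-tests of $X_a$ accept}].$$
*With the same $A$, this formula defines a probability law for any other assignment of inputs to $X_a$, even if the two ends of an edge disagree.*

*Proof.* Reveal $\Pi_t$ round by round, and within a round one set of players at a time. Players outside these sets reveal nothing new given $\rho$. Condition all entropies on $\rho$ and on the part revealed so far, and consider
$$\sum_a\mathbb H(z_a)-\mathbb H(z_1,\dots,z_m).$$
This quantity starts at 0 and is never negative.

A part $Y$ produced by $X_a$, $a\ge1$, is a function of $z_a$. It decreases the quantity by $\sum_{a'\ne a}I(z_{a'};Y)$. A part produced by $X_0$ changes it by $\mathbb H(Y)-\sum_aI(z_a;Y)$. The parts produced by $X_0$ have total entropy at most $2L$, since a publication carries at most $\Lambda$ bits and follows a history longer than $\Lambda$. Therefore
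$$\sum_a\ \sum_{Y\text{ not produced by }X_a}I(z_a;Y)\le2L .$$

Define the isolated law by letting $X_a$ run the algorithm and drawing every other part from its true law given $\rho$ and the past. The inner sum is the relative entropy of the true law with respect to this law, so Pinsker's inequality gives the bound. The process is well defined for any inputs of $X_a$. ∎

**Lemma 6 (IDs).**

*(a) Let $X$ be a set of at most $Z$ clients and servers, chosen without looking at IDs. Let $v$ be a uniform visitor of a given block, independent of $X$ and of the execution. Condition on the views of $X$, the IDs of all ports and anchors, and all choices other than IDs. On average, the ID of $v$ is close to a uniform client ID.*

*(b) Let $\beta=0$ for a random free block. Condition on its center's view, the port IDs of the servers of the center's visits, and all choices other than IDs. On average, the port IDs of $g_1,\dots,g_K$ are close to independent uniform IDs from their classes.*

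*Proof.* In both cases the nodes in question are chosen independently of the execution. Draw $M^{33}$ independent copies of this choice, and then pick one copy.

Apart from the histories, the conditioning reveals at most $M^{21}$ visitor IDs in (a), and at most that many port IDs in (b). The histories in the views have entropy $O(Z\Lambda)=O(M^{30})$. By the chain rule over the copies, they carry $O(M^{-3})$ bits about the IDs of the picked copy, given the revealed IDs and those of earlier copies. So dropping the histories has a negligible effect.

Except with negligible probability, the picked copy avoids all nodes with revealed IDs, including the earlier copies. Its IDs are then drawn without replacement from the unused ones. In (a) we draw one ID, and an $O(1/M)$ fraction of its class is used, mostly by anchors. In (b) we draw at most $M$ IDs, and an $O(M^{-6})$ fraction of each class is used. ∎

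**Lemma 7 (keys conceal an addition).** *The following hold for the $t$-tests, for every $t$.*

*(a) Let $\beta=0$ for a uniform free block of level $i\le R$. For the center and the union of the rays with $b_j=1$, we have $\mathbb E\,\delta(p^0,p^1)=O(\varepsilon)$. For $g_j$ and ray $j$, this expectation is negligible.*

*(b) For a uniform visit conditioned on being absent, and its server, this expectation is negligible.*

*The same bounds hold for the probability that the graft fails. The bounds for servers remain valid when the base, digit and type are fixed.*

*Proof.* Call the fans of the key visit, or the anchor items of the server, *pieces*. Put $k=K/2$ or $k=M^4$, respectively. There are at least $2k$ pieces, with independent fair switches. The *content* of a piece is the set of edges it would add to the player's input. Let $\mu$ be the law of the content of a random piece with independent uniform IDs, and let $\xi$ be the addition in the statement.

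On average, the content of a piece is close to $\mu$ given the switches, the other contents and the rest of the input. This is the last step of the proof of Lemma 6. By Lemma 6 itself, $\xi$ is on average close to $\mu$ given the view and all contents. In case (b), we first use Fact 2 to make the visitor independent of the execution. The server and pattern of an absent visit do not affect the execution.

By Fact 5, the expected history length $L$ is $O(\sqrt K)$ for the center and $O(M^2)$ for a server. So the player is loud with negligible probability. In that case we replace its test by one that accepts everything.

List $k$ random pieces in random order, pick a uniform $\ell\in[k]$, and take the switches of pieces $\ell+1,\dots,k$ as keys. This gives the keys their correct distribution. Let $\varphi(\zeta)$ be the value of $\delta(p^0,p^1)$ for an addition $\zeta$, and let $\xi_\ell$ be the content of piece $\ell$. Lemma 4, applied to the $k$ switches, gives
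$$\mathbb E\bigl[\mathbf 1[\ell\text{ is off}]\,\varphi(\xi_\ell)\bigr]=O(\sqrt{L/k}).$$

Let $Y_\ell$ consist of the view, the list, and all contents except those of the switched-off pieces among the first $\ell$. It determines the function $\varphi$. Now reveal the contents of the switched-off pieces in the order $k,\dots,1$. By the chain rule, their conditional mutual informations with the history sum to $O(L)$. So when $\ell$ is off, $\xi_\ell$ given $Y_\ell$ is on average within $O(\sqrt{L/k}+1/M)$ of $\mu$. The same is true of $\xi$. We may therefore replace $\xi_\ell$ by $\xi$ in the display, at this additional cost.

Finally, given the instance and the choice of keys, piece $\ell$ is uniform among at least $k$ non-key pieces. At least a quarter of them are off, except with probability $e^{-k/8}$. Hence
$$\mathbb E\,\varphi(\xi)=O(\sqrt{L/k}+1/M+e^{-k/8}),$$
which gives both bounds. A graft at a player that is not loud can fail only if $\varphi(\xi)>1/2$. ∎

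### 4.4 Rays look like visits

**Lemma 8.** *Fix an address $\theta$ of length at most $R$, digits $j\ge\tau$, and a bit $b$. Consider these two $t$-samples.*

- *The sample of ray $j$ in the simulated experiment, conditioned on $C$ having address $\theta$, on its parent having digit $\tau$, and on $b_j=b$. If $j=\tau$, the set $H$ is chosen among the siblings of $C$.*
- *The sample of a uniform visit of type $\theta j$, conditioned on its switch being $b$. It is taken in a uniform free block with address $\theta\tau$ if $j=\tau$, and in the hub with base $\theta$ otherwise.*

*Their laws are close. In both, $\mathbb E\,\delta(p^0,p^1)$ is negligible for the server's $(t+1)$-test with the key set of the context.*

*Proof.* Define a *generic sample* as follows. In an unconditioned execution, choose the block, its context, and a uniform server $g$ of type $\theta j$. Draw an independent item with a uniform client ID and a random pattern. Graft it at $g$ with bit $b$, using fresh keys. We show that both samples are close to the generic one.

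*The ray.* When $\beta=0$, the server and pattern of the ray do not affect the execution. By Lemma 6(a), the center's ID may be replaced by an independent uniform one. Allowing $C$ to belong to $H$ costs $O(q/N)$. What remains is the conditioning on the parent and on the switch $\beta$ of one random block, and Fact 2 removes it.

*The visit.* Choose the visitor $v$, then $q$ of its visits of type $\theta j$, and then one of these. Choose a fresh key set. Apply Lemma 5 with one set $X_a$ for each of the $q$ servers, hiding the switch of its visit and its keys. Let $X_0$ consist of $v$ and the key anchors. Then $L=O(M^6)$, so the error is negligible. Except with negligible probability, no context player sees a hidden switch.

In the isolated law conditioned on switch value $b$, the probability of $(a,\rho,\Pi_t)$ is $p^b$ times a factor that does not depend on $b$. Given these data, the keys are uniform subject to acceptance. By Lemma 7(b) and Fact 1(c), the laws of $(a,\rho,\Pi_t)$ for $b=0$ and $b=1$ are close. So the sample with switch $b$ is close to the result of grafting the visit, with bit $b$, onto the sample with switch 0. That is close to the generic sample, by Fact 2 and Lemma 6(a).

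The upper bound in Fact 1(c) also shows that $\mathbb E\,\delta(p^0,p^1)$ is negligible for either value of the switch. Applying this at time $t+1$ proves the last claim for the visit. The quantity is a function of the $t$-sample, so the claim also holds for the ray. ∎

### 4.5 Noise conceals a star: Proof of Proposition 1

**Isolation.** Choose a uniform free block $P$ of level $i+1$, then $q$ of its children, and then $C$ among them. Give each of these $q$ blocks a context, and give its center a key visit and keys. Use one key set for $P$ and one for each hub.

For each of the $q$ blocks, $X_a$ consists of its principal players, the server of its key visit, and its context players. We hide its switch $\beta$, the keys of its principal players, and the switches that are redrawn in the definition of $\Phi$. The set $X_0$ consists of the key anchors of $P$ and of the two hubs whose bases are those of $P$ and $C$. At most $\Lambda$ switches are hidden and $L=O(M^6)$. So Lemma 5 applies to $\Pi_{t+1}$ with negligible error.

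The observers are unlikely to see a hidden switch. A given observer is the server of the key visit of $C$ with probability $O(1/d)$. It is involved in any other way with probability $O(dMq/N)$. A union bound over $Z$ observers is negligible. So we may treat their views as functions of $\omega=(a,\rho,\Pi_{t+1})$.

The same estimate proves $\eta(i,0)=O(\varepsilon)$ for every $i\le R$. At time 0 all tests accept, so a graft just adds the edges and redraws keys that no observer sees.

Let $y$ be the keys of the center of $C$, and let $y_j$ be the keys of $g_j$. Let $\chi^1,\chi^0$ and $\chi_j^1,\chi_j^0$ indicate that their tests accept, with and without the added edges. Condition the isolated law on $\beta$, and sum over the other hidden switches. We obtain
$$\mathsf P_\beta(\omega,y,y_1,\dots,y_K)=A'(\omega)\,\chi^\beta(y)\prod_j\chi_j^{\beta b_j}(y_j)\cdot\Phi^1(y).$$
Here $A'$ does not depend on $\beta$, and $\Phi$ refers to the $t$-sample of the key visit, whose pattern depends on $y$.

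Define $\mathsf Q_\beta$ by the same formula with $\Phi^0$ in place of $\Phi^1(y)$. It describes an execution in which the center has its key visit but the server does not. By Lemma 5, it is a probability law.

**Cutting the key visit.** By Fact 1(c), $\mathrm{TV}(\mathsf P_\beta,\mathsf Q_\beta)$ is at most the expected loss given $\beta$, up to a negligible term.

For $\beta=0$ this is $O(\kappa(i,t)+1/M)$. Indeed, conditioning on $\beta$ costs a factor 2, and the key visit is uniform among at least $d/4$ present visits of a uniform visitor.

For $\beta=1$, take the server of the key visit and the context players as observers at time $t$. The visit can be read from the server's input, so the loss is determined without the views of the principal players. Its expectation therefore differs from that for $\beta=0$ by at most $\eta(i,t)$. Hence, for both values of $\beta$,
$$\mathrm{TV}(\mathsf P_\beta,\mathsf Q_\beta)=O(\kappa(i,t)+\eta(i,t)+1/M).\tag{1}$$

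**Adding the star.** The factor $\Phi^0$ does not depend on $y$. So $\mathsf Q_\beta(\omega)$ equals $p^\beta\prod_jp_j^{\beta b_j}$ times a factor independent of $\beta$, where $p$ refers to the center and $p_j$ to $g_j$. By Fact 1, the laws of $\omega$ under $\mathsf Q_0$ and $\mathsf Q_1$ are within
$$\mathbb E_{\mathsf Q_0}\min\Bigl(1,\ \delta(p^0,p^1)+\sum_j\delta(p_j^0,p_j^1)\Bigr).$$
By (1) and Lemma 7(a), this is $O(\kappa(i,t)+\eta(i,t)+\varepsilon)$.

Under $\mathsf Q_1$, given $\omega$, the keys $y,y_1,\dots,y_K$ are independent, and each is uniform subject to its own test. This is exactly how the grafts draw them, unless a graft fails. Up to the claimed error, then, the planted outcome has its law under $\mathsf P_1$, hence its law under $\mathsf Q_1$, and hence the law obtained by grafting onto a true execution with $\beta=0$. ∎

### 4.6 Concealed stars make noise: Proof of Proposition 2

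Let $C$ be a uniform free block of level $i$, with parent $P$ of digit $\tau$. Choose a context of $P$ with $C\notin H$, and take its context players as observers. Views and grafts are at time $t$. All other tests below are $(t+1)$-tests.

Let $w_\tau^b$ be the probability that the center's test accepts when $b_\tau$ is set to $b$ and $b_{\tau+1},\dots,b_K$ are redrawn. For $j\ge\tau$, let $p_j^0,p_j^1$ refer to $g_j$ and ray $j$, with the key sets of the context. Put
$$\Sigma=\delta(w_\tau^0,w_\tau^1)+\sum_{j\ge\tau}\delta(p_j^0,p_j^1).$$
Both $\Sigma$ and the loss of the sample of ray $\tau$ are functions of the outcome.

**Step 1: $\mathbb E\,\Sigma=O(\varepsilon)$ in the simulated experiment.** By Lemma 8, the servers contribute $O(K/M)$. It remains to treat the center.

Let $Y_0$ contain the following data from the execution with $\beta=0$:

- the address of $C$, the center's ID, and its history or the word "loud";
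- the choice of its keys and the contents of the fans of its key visit;
- the part of its input that does not depend on the keys;
- the $K$ rays, as sets of port IDs.

The vector $z=(b_1,\dots,b_K)$ is uniform and independent of $(Y_0,\tau)$. Let $y$ be the result of the graft, that is, the new keys or failure. Let $Y_1$ be the messages that the center then sends in round $t+1$, and let $Y_1$ be empty on failure.

Compare the law of $y$ given $(Y_0,z)$ with the equal mixture of failure and uniform keys. The relative entropy is 1 on failure. Otherwise it is at most $2+\log(1/p^0)$, where $p^0$ is the acceptance probability in the graft.

Fix the center's ID, the contents, and the non-key part of its input. A history that is not loud then has probability at most its own $p^0$, because the true keys must pass its test. So the expectation of $\log(1/p^0)$ over such histories is at most the entropy of the history, which is $O(\sqrt K)$.

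The graft preserves the announcements. Hence $Y_1$ is no longer than the corresponding messages of the original execution, and $\mathbb H(Y_1)=O(\sqrt K)$. For $Y=(Y_0,y,Y_1)$, it follows that
$$\mathbb H(z\mid Y)\ge K-O(\sqrt K).$$
Moreover, $Y$ determines the set of vectors $z$ that the center's test accepts. On failure, which has probability $O(\varepsilon)$, take this set to be the whole cube.

When $\beta=0$, the digit $\tau$ is uniform and independent of the execution. By Lemma 6(b), the law of $(Y_0,\tau)$ is close to one in which $\tau$ is independent of $Y_0$. The rule that generates $(z,y,Y_1)$ from $Y_0$ does not use $\tau$. Lemma 4 with $\ell=\tau$ now gives $\mathbb E\,\delta(w_\tau^0,w_\tau^1)=O(\varepsilon)$.

**Step 2: the loss is small in the planted experiment.** Choose $q$ free blocks with the address of $P$, including $P$. Give each a key set and $q+1$ random children. For $P$, these children are $H\cup\{C\}$. Up to a negligible error, $P$ is uniform among the chosen blocks and $C$ is uniform among its chosen children.

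For all chosen children, hide the switches $b_j$ with $j\ge\tau$ and the keys of the corresponding servers. We apply Lemma 5 twice, with the same $\rho$ and $\Pi_{t+1}$.

1. Use one set $X_a$ per chosen block. It contains the block's key anchors, the centers of its chosen children, and the servers of their rays $j\ge\tau$. Let $X_0$ be the key anchors of the hub. Here $m=q$ and $L=O(M^6)$.
2. Use one set $X_a$ per chosen child. It contains the child's center and the servers of its rays $j\ge\tau$. Let $X_0$ be all key anchors. Here $m=q(q+1)$ and $L=O(qM^6)$.

Both errors are negligible. Now restrict to $\beta=1$ for $C$. Let $\psi^b$ be the probability that the tests of its center and of $g_{\tau+1},\dots,g_K$ accept, when $b_\tau=b$ and their other hidden switches are redrawn. Given $(\rho,\Pi_{t+1})$, the odds of $b_\tau$ in the two isolated laws are
$$\psi^0\Phi^0:\psi^1\Phi^1\qquad\text{and}\qquad\psi^0p_\tau^0:\psi^1p_\tau^1 .$$
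On average, both conditional laws are close to the true conditional law of $b_\tau$. By Fact 1(a) and (b), up to a term of negligible expectation,
$$\delta(\Phi^0,\Phi^1)\le2\,\delta(\psi^0,\psi^1)+\delta(p_\tau^0,p_\tau^1).$$

Each $\psi^b$ lies between $w_\tau^b\prod_{j>\tau}\min(p_j^0,p_j^1)$ and $w_\tau^b\prod_{j>\tau}\max(p_j^0,p_j^1)$. So the right-hand side is at most $2\Sigma$. The expected loss in the planted experiment is therefore at most $\mathbb E\min(1,2\Sigma)+O(1/M)$. By Step 1 and the definition of $\eta$, this is at most $\eta(i,t)+O(\varepsilon)$.

**Step 3: from the ray to a visit.** By the definition of $\eta$ again, the expected loss in the simulated experiment is at most $2\eta(i,t)+O(\varepsilon)$. Conditioning on $b_\tau=1$ at most doubles it. By Lemma 8, the resulting sample is close to that of a present visit in a uniform free block of level $i+1$. Hence $\kappa(i+1,t)\le4\eta(i,t)+O(\varepsilon)$. ∎

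## 5 Conclusions

From a large constant up to $c(\log n)^{1/3}$ rounds, we have determined the randomized message complexity of MST up to the constant factor in front of $1/r^2$ in the exponent. Fast MST algorithms have been built from many parallel connectivity computations. Theorem 1 and the remark in Section 3.2 show that a constant-round reduction of this kind must increase the number of messages by a polynomial factor.

Our bounds do not match for larger $r$. With $\tilde O(n)$ messages, the round complexity lies between $\Omega(\log^{1/3}n)$ and $O(\sqrt{\log n/\log\log n})$. The gap comes from the constant factor lost in each step of the induction, which forces $K\ge2^{\Omega(r)}$. An argument in which the errors only add up would close it.
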